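# Two-sample tests for high-dimensional Gaussian covariance matrices against isotropic dense alternatives: efficiency is one minus estimation risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which power functions are attainable for testing the equality of two Gaussian covariance matrices when the common covariance matrix $\Sigma$ is unknown. Power is averaged over local spheres of alternatives in the ratio distance. The two sample sizes are comparable, the dimension is at least proportional to them, and $\Sigma$ is unrestricted. We show that the problem is asymptotically equivalent to estimating $\Sigma^{-1}$ under invariant quadratic loss, up to an arbitrarily small relative change of the sample size. Every estimator with risk function $R$ gives an exact test with efficiency at least $1-R$. Conversely, every test gives an estimator whose risk is at most one minus the efficiency of the test, at all $\Sigma$ simultaneously. Hence finitely many tests can be combined without a multiplicity loss in average power, and the maximin average power over any class of covariance matrices is governed by the minimax risk over that class. When the ratio of the dimension to the pooled sample size tends to $y$, the maximin efficiency over all covariance matrices is $\{1-(1-y)_+^3\}/(3y)$.

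**MSC2020 subject classifications:** Primary 62H15, 62C20; secondary 62H12, 60B20.

**Keywords and phrases:** High-dimensional covariance matrices, nuisance parameter, power envelope, precision matrix, random matrix theory.

## 1. Introduction

The hypothesis that two populations have equal covariance matrices leaves their common value unspecified. In high dimensions, this nuisance parameter usually cannot be estimated consistently. For $k=1,2$, let $x_{k1},\dots,x_{kn_k}$ be a centered sample from a $p$-dimensional population with covariance matrix $\Sigma_k$, and let $S_k=n_k^{-1}\sum_i x_{ki}x_{ki}^\top$. Put $n=n_1+n_2$ and $y_{n_k}=p/n_k$. The problem is to test

$$H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_1\ne\Sigma_2. \tag{1.1}$$

The tests of [21, 15] use the difference statistic $T_d=\operatorname{tr}\{(S_1-S_2)^2\}$ or a corrected version of it. The test of [1] uses the ratio $S_1S_2^{-1}$, and that of [2] uses the largest standardized entry of $S_1-S_2$. Zou, Lin, Zheng and Tian [26] found the joint null limit of $T_d$ and $T_r=\operatorname{tr}\{(S_1S_2^{-1}-I_p)^2\}$. They showed that neither statistic dominates the other, and proposed combinations meant to come close to the better one. Their work raises two questions. What determines the power that a test can have at a given $\Sigma$? Must one pay for combining tests?

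For the one-sample problem with a specified null matrix, [3] found the minimax rate. Hansen, Ploberger and Tong [8] found the exact envelope of the power averaged over isotropic dense alternatives, also allowing unknown coordinate scales. Neither paper has a general nuisance covariance matrix. For (1.1), Shu and Zhu [22] transform both samples before forming a quadratic statistic; their plug-in theorem requires a transformation that is consistent in operator norm. For tests of means, [19] optimizes over covariance shrinkage, and [25] computes the price of unknown principal directions for a class of quadratic tests. The closest idea known to us is Klaassen's theorem [12] that efficient semiparametric estimation requires consistent estimation of the influence function. We need a quantitative statement of this kind, for tests, when consistency fails.

We study Gaussian populations with comparable sample sizes and $p\ge c_0n$, and we measure power by its average over local spheres in the ratio distance. There are three contributions. (1) We prove that the attainable efficiency functions of tests are the functions $1-R$, where $R$ is the risk function of an estimator of $\Sigma^{-1}$. This holds up to arbitrarily small errors in the power and in the relative sample size. No invariance is required of the tests, and no condition is placed on $\Sigma$. (2) We deduce that one exact test can match the best of any finite family of tests at every $\Sigma$, and that maximin power is governed by minimax risk on every parameter class. (3) We compute the answer in three cases. In particular, the difference and the ratio correspond to the estimators $I_p$ and $S^{-1}$, where $S$ is the pooled sample covariance matrix, and a suitable combination adds the odds of their efficiencies.

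Section 2 states the equivalence and describes the test. Section 3 evaluates the resulting power. The proofs are collected in the Appendix.

## 2. Main results

We begin with notation. For matrices, $\langle A,B\rangle=\operatorname{tr}AB^\top$, $|A|$ is the Frobenius norm and $\|A\|$ is the spectral norm. Let $\mathcal S_n$ be the space of symmetric $n\times n$ matrices with trace zero, and let $A^\circ=A-n^{-1}(\operatorname{tr}A)I_n$. The $p\times n$ matrix $X$ contains the first sample followed by the second. With $\Phi$ the standard normal distribution function, put

$$\Psi(a,t)=\Phi\{\Phi^{-1}(a)+t\}.$$

Tests and estimators may be randomized. We fix $\alpha\in(0,1)$, $\tau_0>0$ and $c_0\in(0,1/2]$, and make two assumptions.

- **Assumption A.** The observations are independent, and $x_{ki}\sim N_p(0,\Sigma_k)$ with $\Sigma_k$ positive definite.
- **Assumption B.** $c_0\le n_1/n\le1-c_0$ and $p\ge c_0n$.

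Unknown means are removed by the Helmert transformation, at the cost of one observation per sample. Assumption B puts no upper bound on $p$.

Let $j_1=\sqrt{n_2/n_1}$ and $j_2=-\sqrt{n_1/n_2}$. Every pair of covariance matrices can be written uniquely as

$$\Sigma_k=\Sigma^{1/2}(I_p+j_k\Delta)\Sigma^{1/2},\qquad \Sigma=(n_1\Sigma_1+n_2\Sigma_2)/n,$$

with $\Delta$ symmetric. We measure the signal by the normalized squared ratio distance

$$\tau=\frac{\operatorname{tr}[\{(\Sigma_1-\Sigma_2)\Sigma^{-1}\}^2]}{2(y_{n_1}+y_{n_2})}=\frac{n|\Delta|^2}{2p}. \tag{2.1}$$

The level sets of $\tau$ are the spheres of the Fisher information metric at $\Delta=0$. Following Wald [24], we average the power over them. Let $\pi_\tau$ be the uniform law of $\Delta$ on the sphere (2.1), conditioned on $\|\Delta\|\le5\sqrt{\tau/n}$. This condition removes an exponentially small fraction of the sphere and makes $\Sigma_1,\Sigma_2$ positive definite for large $n$. For a test $\phi$, put

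$$\beta_\phi(\Sigma,\tau)=\int \mathrm E_{\Sigma,\Delta}\phi\;d\pi_\tau(\Delta),\qquad \alpha_\phi(\Sigma)=\mathrm E_{\Sigma,0}\phi .$$

A test of size $\alpha$ has *efficiency* $e$ at $\Sigma$ if $\beta_\phi(\Sigma,\tau)=\Psi(\alpha,\tau e)+o(1)$. The best test for known $\Sigma$ has efficiency one.

**Remark 2.1.** The average power is also the power in almost every direction. For fixed $t>0$, large $n$, any $\phi$, any $\Sigma$ and $\tau\le\tau_0$, the set of $\Delta$ with $|\mathrm E_{\Sigma,\Delta}\phi-\beta_\phi(\Sigma,\tau)|>t$ has $\pi_\tau$-measure at most $e^{-cp}$, where $c=c(t,\tau_0,c_0)>0$.

An *estimator* is a statistic $\hat\Omega$, with values in the symmetric matrices, computed from one sample from $N_p(0,\Sigma)$. Its loss and risk are

$$\ell(\hat\Omega,\Sigma)=p^{-1}\operatorname{tr}\{(\hat\Omega\Sigma-I_p)^2\},\qquad R(\hat\Omega,\Sigma)=\mathrm E\,\ell(\hat\Omega,\Sigma).$$

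The zero estimator has loss one.

### 2.1. The power of an arbitrary test

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$ there is $n_0=n_0(\varepsilon,\tau_0,c_0)$ with the following property. Under Assumptions A-B with $n\ge n_0$, for every test $\phi$ there is an estimator $\hat\Omega$, based on at most $(1+\varepsilon)n$ observations, such that*

$$\beta_\phi(\Sigma,\tau)\le\Psi\big(\alpha_\phi(\Sigma),\,\tau\{1-R(\hat\Omega,\Sigma)\}\big)+\varepsilon$$

*for all positive definite $\Sigma$ and all $\tau\in[0,\tau_0]$.*

One estimator serves for all $\Sigma$ and $\tau$. Wherever the test is powerful, this estimator is accurate.

### 2.2. A test procedure attaining the bound

Let $J=\operatorname{diag}(j_1I_{n_1},j_2I_{n_2})$ and $C_0=16/\sqrt{c_0}$. Define

$$U(B)=\tfrac12\big[(n+1)\operatorname{tr}\{(JB)^2\}-|B|^2\big],\qquad \mathcal F_n(C)=\{B\in\mathcal S_n:\|B\|\le C/\sqrt n\}.$$

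Suppose that $\hat\Omega_1,\dots,\hat\Omega_r$ are estimators based on $m=\lfloor(1-\varepsilon)n\rfloor$ observations. The procedure has three integer parameters $L,s,K$. It combines linear aggregation [23], cross-fitting [20] and rotation calibration [13].

**Step 1: a stabilized estimator.** Take a matrix $Y$ of $m^+=\lceil(1+\varepsilon/2)m\rceil$ observations and $2s$ further observations $x_i,x_i'$. Draw independent uniformly distributed $m^+\times m$ matrices $H_1,\dots,H_L$ with orthonormal columns. Let $\tilde\Omega$ minimize

$$\frac1s\sum_{i=1}^s\big\{(x_i^\top Ax_i')^2-2x_i^\top Ax_i\big\} \tag{2.2}$$

over $A$ in the span of the $rL$ matrices $\hat\Omega_j(YH_l)$.

**Step 2: cross-fitting.** Draw a Haar distributed $n\times n$ orthogonal matrix $O$. Divide the columns $x_1,\dots,x_n$ of $X_0=XO^\top$ into $K$ folds whose sizes differ by at most one. For $k<l$, compute $\tilde\Omega_{kl}=\tilde\Omega_{lk}$ by Step 1 from columns outside folds $k$ and $l$. For $a$ in fold $k$ and $b$ in fold $l$, put

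$$\hat M_{ab}=\frac{x_a^\top\tilde\Omega_{kl}x_b}{n\sqrt p}\quad(k\ne l),\qquad \hat M_{ab}=0\quad(k=l).$$

Let $B$ be the point of the convex set $\mathcal F_n(C_0)$ nearest to $\hat M$ in Frobenius norm.

**Step 3: calibration.** If $|B|<1/K$, reject with probability $\alpha$. Otherwise reject when $U(O^\top BO)$ exceeds the upper $\alpha$ quantile of $U(\tilde O^\top B\tilde O)$, where $B$ is fixed and $\tilde O$ is Haar. Randomize at ties.

**Theorem 2.2.** *For every $\varepsilon\in(0,1)$ and $r\ge1$ there are $L,s,K,n_0$, depending only on $\varepsilon,r,\alpha,\tau_0,c_0$, with the following property. Under Assumptions A-B with $n\ge n_0$, the above test $\phi$ satisfies $\alpha_\phi(\Sigma)=\alpha$ and*

$$\beta_\phi(\Sigma,\tau)\ge\Psi\big(\alpha,\,\tau\{1-\min_{j\le r}R(\hat\Omega_j,\Sigma)\}\big)-\varepsilon$$

*for all positive definite $\Sigma$ and all $\tau\in[0,\tau_0]$.*

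The estimators need not be consistent, stable or positive definite.

### 2.3. Combination of tests and maximin power

For a set $\Theta$ of positive definite matrices, put

$$R_m^*(\Theta)=\inf_{\hat\Omega}\sup_{\Sigma\in\Theta}R(\hat\Omega,\Sigma),\qquad \beta^*(\Theta,\tau)=\sup_\phi\inf_{\Sigma\in\Theta}\beta_\phi(\Sigma,\tau).$$

Here $\hat\Omega$ uses at most $m$ observations, and $\phi$ ranges over the tests with $\alpha_\phi\le\alpha$ on $\Theta$.

**Theorem 2.3.** *Fix $\varepsilon\in(0,1)$ and $r\ge1$. Under Assumptions A-B, the following hold for $n\ge n_0(\varepsilon,r,\alpha,\tau_0,c_0)$.*

*(I) Let $\phi_1,\dots,\phi_r$ be any tests for the sample sizes $\lfloor(1-\varepsilon)n_k\rfloor$, with their powers defined at those sizes. There is a test $\phi$ for the sample sizes $n_k$, of exact size $\alpha$, such that*

$$\beta_\phi(\Sigma,\tau)\ge\beta_{\phi_j}(\Sigma,\tau)-\varepsilon$$

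*for all $j$, all $\tau\le\tau_0$ and all $\Sigma$ with $\alpha_{\phi_j}(\Sigma)\le\alpha$.*

*(II) For every nonempty $\Theta$ and every $\tau\le\tau_0$,*

$$\Psi\big(\alpha,\tau\{1-R^*_{(1-\varepsilon)n}(\Theta)\}\big)-\varepsilon\le\beta^*(\Theta,\tau)\le\Psi\big(\alpha,\tau\{1-R^*_{(1+\varepsilon)n}(\Theta)\}\big)+\varepsilon .$$

*The lower bound is attained for all $\tau\le\tau_0$ by one test, whose size is exactly $\alpha$ also outside $\Theta$.*

Since $\Psi$ is continuous, part (I) extends to tests of asymptotic size $\alpha$, such as those of [26].

**Remark 2.2.** The results do not cover sparse or low-rank alternatives, which may lie in the exceptional set of Remark 2.1. They also do not cover non-Gaussian populations or $\tau\to\infty$. The constants $L,s,K$ given by the proof are large, and the estimator in Theorem 2.1 need not be efficiently computable. One can let $\varepsilon$ tend to zero slowly, but we do not claim that the change of sample size can always be removed.

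## 3. Power analysis

We apply the theorems to the difference and the ratio, to the class of all covariance matrices, and to structured classes. Throughout this section Assumptions A-B hold, $n\to\infty$ and $\tau$ is fixed.

### 3.1. Power analysis for the difference and the ratio

Let $\mu_0=n_1^{-1}(\operatorname{tr}S_1)^2+n_2^{-1}(\operatorname{tr}S_2)^2$ and $\nu=(y_{n_1}+y_{n_2})p^{-1}\operatorname{tr}(\Sigma^2)$. For Gaussian data, the standardization of $T_d$ in [26] is asymptotically equivalent to $(T_d-\mu_0-\nu)/(2\nu)$.

**Proposition 3.1.** *Suppose that $p/n\to y\in(0,1)$, the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and $(\operatorname{tr}\Sigma)^2/\{p\operatorname{tr}(\Sigma^2)\}\to e_d<1$. Put $e_r=1-y$.*

*(I) When $\Delta\sim\pi_\tau$, $(T_d-\mu_0-\nu)/(2\nu)$ converges in law to $N(\tau e_d,1)$.*

*(II) Let $\phi$ have asymptotic size $\alpha$ and be invariant under $X\mapsto AX$ for all nonsingular $A$, as tests based on $T_r$ are. Then $\limsup\beta_\phi(\Sigma,\tau)\le\Psi(\alpha,\tau e_r)$.*

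*(III) There are tests of exact size $\alpha$, not depending on $\Sigma$, with $\liminf\beta_\phi(\Sigma,\tau)\ge\Psi(\alpha,\tau e_{dr})$, where*

$$\frac{e_{dr}}{1-e_{dr}}=\frac{e_d}{1-e_d}+\frac{e_r}{1-e_r}.$$

The numbers $1-e_d$ and $1-e_r$ are the limiting risks of the best multiples of $I_p$ and $S^{-1}$. The first estimator loses through bias and the second through variance, which explains why their order depends on $\Sigma$. The combination is strictly better than both. For $e_d=e_r=1/2$, $\tau=4$ and $\alpha=0.05$, it raises the limiting power from $0.64$ to about $0.85$.

### 3.2. Power analysis over all covariance matrices

**Proposition 3.2.** *Let $\Theta$ consist of all positive definite matrices, and let $p/n\to y\in(0,\infty)$. Then $\beta^*(\Theta,\tau)\to\Psi(\alpha,\tau e^*(y))$, where*

$$e^*(y)=\begin{cases}1-y+y^2/3,&y\le1,\\ 1/(3y),&y>1.\end{cases}$$

As $y\uparrow1$, the efficiency of invariant tests tends to zero. The efficiency of $T_d$ can also be arbitrarily small. Yet at $y=1$ a single test has efficiency at least $1/3$ at every $\Sigma$, and no test can guarantee more.

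### 3.3. Power analysis in structured classes

Let $\mathcal N(\Theta,u)$ be the smallest size of a $u$-net of $\Theta$ in Frobenius norm.

**Proposition 3.3.** *Suppose that the matrices in $\Theta=\Theta_n$ have eigenvalues in $[1/C,C]$ for a fixed $C$, and that $\log\mathcal N(\Theta,\eta\sqrt p)=o(np)$ for every $\eta>0$. Then $\beta^*(\Theta,\tau)\to\Psi(\alpha,\tau)$. Under the eigenvalue bound, the entropy condition holds if, for every $\Sigma\in\Theta$, either $\Sigma$ or $\Sigma^{-1}$ has at most $q_n=o(np/\log p)$ nonzero entries.*

Thus the known-covariance power is attainable for well-conditioned graphical models of average degree $o(n/\log p)$, counting the diagonal. Consistency in operator norm is not needed.

## Appendix

Section A.1 lists the results that we quote, Section A.2 proves the theorems and propositions, and Section A.3 contains the lemmas. The lemmas do not depend on Section A.2. The phrase "for large $n$" allows dependence on $\alpha,\tau_0,c_0$ and on constants already fixed, but not on $p$, $\Sigma$, the test or the estimators. Such uniform statements are checked along arbitrary subsequences.

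### A.1. Review of known results

**(F1)** [5] If $Z$ is $p\times n$ standard Gaussian, then $\|Z^\top Z-pI_n\|\le4\sqrt{np}+4n$ with probability at least $1-2e^{-n/2}$. If $G$ is a $p\times p$ GOE matrix, with density proportional to $\exp(-p|G|^2/4)$, then $\mathrm P(\|G\|>2+t)\le2e^{-pt^2/4}$.

**(F2)** [4] Take two finite families of deterministic symmetric matrices, each with bounded spectral norms and convergent normalized joint moments. After one family is conjugated by a Haar orthogonal matrix, they are asymptotically free in probability.

**(F3)** [14] A 1-Lipschitz function is sub-Gaussian about its mean with variance parameter $C\rho^2/d$ under the uniform law on a sphere of radius $\rho$ in $\mathbb R^d$. The parameter is $\sigma^2$ under $N(0,\sigma^2I_d)$ conditioned on a convex set.

**(F4)** [11] There is a universal $c>0$ with the following property. If $F$ is an indicator function on a finite-dimensional standard Gaussian space, and $F_l$ is its Hermite component of degree $l$, then $\sum_{l\ge k}\mathrm EF_l^2\ge c\operatorname{Var}(F)/\sqrt k$ for all $k\ge1$.

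For a matrix $Y$ with $N$ columns, define the unobservable matrix

$$M(Y)=\frac{(Y^\top\Sigma^{-1}Y)^\circ}{N\sqrt p}\in\mathcal S_N .$$

It satisfies $M(YO)=O^\top M(Y)O$. Under $H_0$, direct moment calculations and (F1) give

$$\mathrm E\big||M(X)|^2-1\big|\to0,\qquad \mathrm P\{M(X)\in\mathcal F_n(C_0)\}\to1. \tag{A.1}$$

We also use $\operatorname{tr}J=0$ and $J^2=I_n+\kappa J$, where $\kappa=j_1+j_2$ is bounded. The function $\Psi(a,t)$ is increasing and 1-Lipschitz in $t$. For $t\ge0$ it is concave in $a$.

### A.2. Proofs of the theorems and propositions

#### A.2.1. Proof of Theorem 2.1

The proof has three steps. Step 1 extracts from the test a subspace of bounded dimension that captures part of $M(X)$ with some positive probability. Step 2 raises this probability to nearly one. Step 3 turns the subspace into an estimator. Fix $\delta\in(0,\varepsilon/2)$, and choose $b$ and $f_\tau$ by Lemma A.2.

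**Step 1.** Under $H_0$, write $X=X_0O$, where $X_0$ has the law of $X$ and $O$ is an independent Haar matrix. Apply Lemma A.3 to $\psi(O)=\phi(X_0O)$. This gives a subspace $V(X_0)\subset\mathcal S_n$ of dimension at most $d$, whose construction does not involve $\Sigma$. With $\Pi_V$ the orthogonal projection onto $V$, put

$$a(X_0)=\mathrm E(\phi\mid X_0),\qquad q(X_0)=|\Pi_{V(X_0)}M(X_0)|^2/|M(X_0)|^2 .$$

By (A.1) and Lemma A.1, replacing $M$ by $M/|M|$ changes $U(M)$ by $o_p(1)$. Lemmas A.2 and A.3 therefore give, for large $n$,

$$\beta_\phi(\Sigma,\tau)\le\mathrm E\,\Psi\big(a(X_0),\tau q(X_0)\big)+4\delta. \tag{A.2}$$

Choose $e=e(\Sigma)\in[0,1]$ with $\mathrm P(q>e)\le\delta\le\mathrm P(q\ge e)$. Since $\mathrm Ea(X_0)=\alpha_\phi(\Sigma)$, concavity yields

$$\beta_\phi(\Sigma,\tau)\le\Psi\big(\alpha_\phi(\Sigma),\tau e\big)+5\delta. \tag{A.3}$$

**Step 2.** Let $Y$ contain $N=\lceil(1+\delta)n\rceil$ observations. Take $H_1,\dots,H_L$ from Lemma A.4 with $m=n$ and $h=\delta$, and put

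$$V^+=\sum_{l=1}^L H_lV(YH_l)H_l^\top\subset\mathcal S_N .$$

Its dimension is at most $Ld$. The map $B\mapsto H_lBH_l^\top$ is an isometry, and for $B\in\mathcal S_n$,

$$\langle H_lBH_l^\top,M(Y)\rangle=(n/N)\langle B,M(YH_l)\rangle .$$

By Lemma A.4 with $f=1\{q\ge e\}$, some $l$ has $q(YH_l)\ge e$ with probability at least $1-\delta$. Writing $M=M(Y)$ and using (A.1), we obtain

$$\mathrm E|M-\Pi_{V^+}M|^2\le1-e+3\delta+o(1). \tag{A.4}$$

**Step 3.** Let $O=(o_1,\dots,o_N)$ be a new Haar matrix, and put $x_a=Yo_a$. These vectors are independent $N_p(0,\Sigma)$ and are independent of $(O,H_1,\dots,H_L)$. We regard them as the observations, from which $Y$ is computed.

Fix an integer $k\ge9Ld/\delta$ and an orthonormal basis $(B_j)$ of $V^+$. Define

$$\zeta_i(B)=N\,o_{2i+1}^\top Bo_{2i+2}\quad(0\le i\le k),\qquad g_i=\sum_j\zeta_i(B_j)\zeta_0(B_j)\quad(1\le i\le k).$$

Each $g_i$ is a bounded function of $x_1$, $x_2$ and $w=(x_3,\dots,x_N,O,H_1,\dots,H_L)$, and it does not involve $\Sigma$. Moreover,

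$$\zeta_i(M)=x_{2i+1}^\top\Sigma^{-1}x_{2i+2}/\sqrt p,$$

which for $i\ge1$ is a function of $(w,\Sigma)$ only. We claim that

$$\mathrm E\Big\{\frac1k\sum_{i=1}^k\zeta_i(M)g_i-\zeta_0(M)\Big\}^2\le\mathrm E|M-\Pi_{V^+}M|^2+\delta+o(1). \tag{A.5}$$

To prove this, condition on $Y$ and the $H_l$. The first $2k+2$ columns of $\sqrt NO$ have the law of $\Gamma T$, where $\Gamma=(\gamma_1,\dots,\gamma_{2k+2})$ is standard Gaussian and $T=(\Gamma^\top\Gamma/N)^{-1/2}$. We have $T\to I$ in every $L^u$, $u<\infty$. For traceless $B$, the entries of $\Gamma^\top B\Gamma$ have $L^u$ norms at most $C_u|B|$. Thus replacing $\zeta_i(B)$ by $\gamma_{2i+1}^\top B\gamma_{2i+2}$ changes the conditional expectation in (A.5) by $o(1)|M|^2$.

After this replacement the $\zeta_i$ are independent, $\mathrm E\zeta_i(B)\zeta_i(B')=\langle B,B'\rangle$ and $\mathrm E\zeta_i(B)^4\le9|B|^4$. The expression in braces is $\zeta_0(\sum_j\hat c_jB_j-M)$, where $\hat c_j=k^{-1}\sum_{i\ge1}\zeta_i(M)\zeta_i(B_j)$. Each $\hat c_j$ has mean $\langle M,B_j\rangle$ and variance at most $9|M|^2/k$. This proves (A.5).

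Now apply Lemma A.5 with $c_i=\sqrt p\,\zeta_i(M)/k$. By (A.4) and (A.5), the smallest loss in the span of the statistics $\mathcal Dg_1,\dots,\mathcal Dg_k$ has expectation at most $1-e+4\delta+o(1)$. Lemma A.6 then gives an estimator with

$$R(\hat\Omega,\Sigma)\le1-e(\Sigma)+6\delta\quad\text{for all }\Sigma .$$

It uses $N+4+2s\le(1+\varepsilon)n$ observations for large $n$. Insert this bound in (A.3), and take $(5+6\tau_0)\delta\le\varepsilon$. $\square$

#### A.2.2. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* Under $H_0$, $X_0=XO^\top$ is independent of $O$. Hence $B$ is independent of $O$, and the size is exactly $\alpha$.

Fix $\delta\in(0,1)$ and $\Sigma$, and let $R=\min\{1,\min_jR(\hat\Omega_j,\Sigma)\}$. If $R<1$, Markov's inequality shows that the best estimator has loss at most $R+\delta$ with probability at least $\delta/2$. Choose $L$ by Lemma A.4, applied with $\delta/2$ and $h=\varepsilon/2$; as $f$ take the conditional probability of this event given the sample. Then, with probability at least $1-\delta$, the span in Step 1 contains a matrix of loss at most $R+\delta$. It always contains the zero matrix. Choosing $s$ by Lemma A.6, we get

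$$\mathrm E\{\ell(\tilde\Omega,\Sigma)-R\}_+\le3\delta .$$

Take $K\ge\max(5/\varepsilon,1/\delta)$. For large $n$, Step 1 needs at most $(1-\varepsilon/2)n$ observations, so Step 2 is well defined.

Work under $H_0$ and put $M=M(X_0)$. Given $\tilde\Omega_{kl}$, consider the average of $n^2(\hat M_{ab}-M_{ab})^2$ over the block $(k,l)$, $k\ne l$. It has mean $\ell(\tilde\Omega_{kl},\Sigma)$. Its standard deviation is at most $C\sqrt{K/n}$ times this mean, because terms with no common index are independent. The diagonal blocks contribute $1/K+o(1)$ to $\mathrm E|\hat M-M|^2$. Therefore

$$\mathrm E(|\hat M-M|^2-R)_+\le4\delta+o(1). \tag{A.6}$$

Put $\rho=\langle B,M\rangle^2/(|B|^2|M|^2)$ if $|B|\ge1/K$, and $\rho=0$ otherwise. When $M\in\mathcal F_n(C_0)$, we have $|B-M|\le|\hat M-M|$. Hence, in both cases, (A.1) gives

$$\rho\ge1-|\hat M-M|^2-2/K-o_p(1). \tag{A.7}$$

Condition on $X_0$ and $B$. If $|B|\ge1/K$, Lemma A.1 shows that $U(O^\top BO)/|B|^2$ and $U(O^\top MO)$ are asymptotically jointly normal, with mean zero, variance one and correlation $\rho$. Thus, for $b$ large, the conditional expectation of $\phi f_\tau(U(O^\top MO))$ is at least $\Psi(\alpha,\tau\rho)-\delta-o_p(1)$. The same bound holds if $|B|<1/K$.

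Since $O^\top MO=M(X)$, Lemma A.2, (A.6) and (A.7) give

$$\beta_\phi(\Sigma,\tau)\ge\Psi\big(\alpha,\tau(1-R)\big)-(2+6\tau_0)\delta-o(1).$$

Taking $\delta$ small completes the proof. $\square$

*Proof of Theorem 2.3.* For (I), apply Theorem 2.1 with $\varepsilon/2$ and $c_0/2$ to each $\phi_j$. The resulting estimators use at most $(1+\varepsilon/2)(1-\varepsilon)n\le(1-\varepsilon/2)n$ observations. Apply Theorem 2.2 with $\varepsilon/2$ to them.

For (II), the upper bound follows by taking the infimum over $\Theta$ in Theorem 2.1. The lower bound follows from Theorem 2.2 with $\varepsilon/2$, applied to an estimator whose maximal risk is within $\varepsilon/(2\tau_0)$ of $R^*_{(1-\varepsilon)n}(\Theta)$. $\square$

*Proof of Remark 2.1.* By (A.9) below, the power is $C\sqrt n$-Lipschitz in $\Delta$ on the support of $\pi_\tau$. Extend it to a $[0,1]$-valued function on the whole sphere with the same Lipschitz constant. Then (F3) applies with $\rho^2=2\tau p/n$ and $d=p(p+1)/2$, giving a variance parameter $O(1/p)$. The conditioning in $\pi_\tau$ changes probabilities by an exponentially small amount. $\square$

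#### A.2.3. Proofs of Propositions 3.1–3.3

*Proof of Proposition 3.1.* (I) Let $D=(X^\top X)^\circ$. We have $S_1-S_2=XJX^\top/\sqrt{n_1n_2}$ and $\operatorname{tr}S_k=\{\operatorname{tr}(X^\top X)+j_k\operatorname{tr}(JD)\}/n$. Expanding the squares gives

$$n_1n_2(T_d-\mu_0)=\operatorname{tr}\{(JD)^2\}-(1+\kappa^2)\{\operatorname{tr}(JD)\}^2/n .$$

Under $H_0$, (A.8) shows that $\{\operatorname{tr}(JD)\}^2=O_p(|D|^2/n)$. Chebyshev's inequality gives

$$|D|^2=n^2\operatorname{tr}(\Sigma^2)\{1+o_p(1)\},\qquad \langle D,M(X)\rangle=np^{-1/2}(\operatorname{tr}\Sigma)\{1+o_p(1)\}.$$

By (F1), $D/|D|\in\mathcal F_n(C)$ with probability tending to one, for some fixed $C$. Thus the standardized statistic is $U(D/|D|)+o_p(1)$. By Lemma A.1, it is asymptotically jointly normal with $U(M(X))$, with correlation $e_d$. Lemma A.2 now gives (I).

(II) By invariance, take $\Sigma=I_p$. Write $X=X_0O$ with $X_0=W^{1/2}(I_p,0)$, where $W$ is Wishart and independent of $O$. The derivation of (A.2) applies to this representation too. Now $\phi(X_0O)$ does not depend on $W$, so $V$ is deterministic. For every unit $B\in\mathcal S_n$, $\operatorname{Var}\langle B,M(X_0)\rangle\le2/(np)$. Hence

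$$q(X_0)\le|\mathrm EM(X_0)|^2+o_p(1)=1-p/n+o_p(1).$$

Use (A.2) and let $\delta\to0$.

(III) Let $S$ be a sample covariance matrix from $m$ observations, with $p/m\to y'<1$, and put $A=(1-y')^2S^{-1}$. Consider the inner product $(A_1,A_2)=p^{-1}\mathrm E\operatorname{tr}(A_1\Sigma A_2\Sigma)$. The risk is the squared distance to $\Sigma^{-1}$ in this inner product. With $t_i=p^{-1}\operatorname{tr}(\Sigma^i)$, the inverse Wishart moments give, up to $o(1)$,

$$(A,A)=(A,\Sigma^{-1})=1-y',\quad(A,I_p)=(1-y')t_1,\quad(I_p,\Sigma^{-1})=t_1,\quad(I_p,I_p)=t_2 .$$

Project $\Sigma^{-1}$ on the asymptotically orthogonal elements $A$ and $I_p-t_1A$. The limiting squared distance is

$$y'-\frac{y'^2e_d}{1-(1-y')e_d}=\frac{y'(1-e_d)}{1-(1-y')e_d}.$$

Lemma A.6 attains this risk, up to any $\delta>0$, without knowledge of $\Sigma$. At $y'=y$ it equals $1-e_{dr}$. Apply Theorem 2.2, and let $\varepsilon$ and $\delta$ tend to zero slowly. $\square$

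*Proof of Proposition 3.2.* We compute $R_m^*(\Theta)$ by the classical method of triangular invariance [10, 9, 18]. We give the argument because we also need $p>m$.

By convexity of the loss, it is enough to consider nonrandomized estimators. Those with maximal risk at most a given number form a convex set, which is bounded and closed in $L^2(\mathrm P_{I_p})$ and hence weakly compact. The nonsingular lower triangular matrices $T$ act on this set by $\hat\Omega(Y)\mapsto T^\top\hat\Omega(TY)T$. The action is weakly continuous, since on a bounded set it suffices to pair with bounded, compactly supported functions.

The group is solvable. If the set is nonempty, the Markov–Kakutani theorem, applied along the derived series, gives a fixed point. By averaging, we may take it to be invariant under $Y\mapsto YO$ as well.

Let $q=\min(p,m)$. The two groups together act transitively on the matrices whose first $q$ rows are linearly independent. The estimator is therefore almost everywhere equal to an exactly equivariant one. This is determined by its value at the matrix with $I_q$ in the upper left corner and zeros elsewhere. Sign changes force that value to be diagonal, and rescalings force its last $p-q$ diagonal entries to vanish.

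Consequently the estimator is a linear combination of the matrices $W_i^{-1}\oplus0$, $i\le q$, where $W_i$ is the leading $i\times i$ block of $YY^\top$. Its risk is constant, so take $\Sigma=I_p$. If $i$ is the largest index with a nonzero coefficient, the $(i,i)$ entry is a multiple of $1/\chi^2_{m-i+1}$. Finite risk thus requires $i\le m-4$.

Put $Q_i=(m-i-1)W_i^{-1}\oplus0$, $Q_0=0$ and $v_0=0$. The inverse Wishart moments give

$$\mathrm E\operatorname{tr}Q_i=i,\qquad v_i:=\mathrm E|Q_i|^2=\frac{i(m-1)(m-i-1)}{(m-i)(m-i-3)} .$$

For $j>i$, the leading $i\times i$ block of $W_j^{-1}$ is $(Y_i\Pi Y_i^\top)^{-1}$. Here $Y_i$ contains the first $i$ rows, and $\Pi$ is an independent uniform projection of rank $m-j+i$. By rotation invariance, its conditional mean given $Y_i$ is a constant multiple of $W_i^{-1}$. Taking expectations identifies the constant as $(m-i-1)/(m-j-1)$.

It follows that $\mathrm E\langle Q_i,Q_j\rangle=v_i$. The increments $Q_i-Q_{i-1}$ are therefore orthogonal, and each has expected trace one. Projecting $I_p$ on them yields

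$$R_m^*(\Theta)=1-\frac1p\sum_{i=1}^{\min(p,m-4)}\frac1{v_i-v_{i-1}} .$$

Since $v_i/i$ is increasing and at least one, $v_i-v_{i-1}\ge1$. Also $v_i-v_{i-1}\to(1-u)^{-2}$ when $i/m\to u<1$. Hence, if $p/m\to y'$,

$$1-R_m^*(\Theta)\to\frac1{y'}\int_0^{\min(y',1)}(1-u)^2\,du=e^*(y').$$

The function $e^*$ is continuous, so Theorem 2.3(II) finishes the proof. $\square$

*Proof of Proposition 3.3.* Compute $S$ from $m=\lfloor n/2\rfloor$ observations. Let $\hat\Sigma$ minimize $|S-\Sigma'|$ over an $\eta\sqrt p$-net in $\Theta$ of size $\mathcal N$, and let $\Sigma_0$ be the net point nearest to $\Sigma$. Then

$$|\hat\Sigma-\Sigma|^2\le\eta^2p+2\max_{\Sigma'}\langle S-\Sigma,\Sigma'-\Sigma_0\rangle .$$

By Bernstein's inequality, the maximum has expectation at most $C'\{(p\log\mathcal N/m)^{1/2}+\log\mathcal N/m\}=o(p)$. The eigenvalue bounds give $\ell(\hat\Sigma^{-1},\Sigma)\le C'|\hat\Sigma-\Sigma|^2/p$. Since $\eta$ is arbitrary, $R_m^*(\Theta)\to0$, and Theorem 2.3(II) applies.

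For the last assertion, there are at most $(p^2+1)^{q_n}$ supports, and each contributes at most $(1+C'/\eta)^{q_n}$ net points. Inversion is Lipschitz under the eigenvalue bounds, so the same count covers sparse $\Sigma^{-1}$. $\square$

### A.3. Technical lemmas

The first lemma is an instance of real second-order freeness [17]. We give a short proof by Stein's method on the orthogonal group, in the manner of [16].

**Lemma A.1.** *Let $B_1,\dots,B_r\in\mathcal F_n(C)$ be deterministic, with $r,C$ fixed and $\langle B_i,B_j\rangle\to q_{ij}$. If $O$ is Haar, then $(U(O^\top B_iO))_{i\le r}$ converges in law to a centered normal vector with covariances $q_{ij}^2$.*

*Proof.* Write $M_i=O^\top B_iO$ and $U_i=U(M_i)$. Let $E_{ab}=e_ae_b^\top-e_be_a^\top$, and let $\partial_{ab}$ be differentiation along $O\mapsto O\exp(-tE_{ab})$. Then $\partial_{ab}M_i=[E_{ab},M_i]$. Put $\mathcal L=\sum_{a<b}\partial_{ab}^2$. The identity $\sum_{a<b}E_{ab}AE_{ab}=A^\top-(\operatorname{tr}A)I_n$ gives

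$$\mathcal LM_i=-2nM_i,$$

$$\sum_{a<b}\operatorname{tr}\{(J\partial_{ab}M_i)^2\}=2\operatorname{tr}(J^2M_i^2)-2\{\operatorname{tr}(JM_i)\}^2-2\operatorname{tr}\{(JM_i)^2\}.$$

Therefore

$$-\frac{\mathcal LU_i}{4(n+1)}=U_i-\frac\kappa2\operatorname{tr}(JM_i^2)+\frac12\{\operatorname{tr}(JM_i)\}^2 .$$

For every symmetric $A$, irreducibility of $\mathcal S_n$ under conjugation gives

$$\mathrm E\{\operatorname{tr}(JO^\top AO)\}^2=\frac{2n|A^\circ|^2}{(n-1)(n+2)}. \tag{A.8}$$

Hence the last two terms of the preceding identity tend to zero in $L^1$.

Next, $\partial_{ab}U_i=-2(n+1)[M_i,JM_iJ]_{ab}$, so that

$$\frac{\sum_{a<b}\partial_{ab}U_i\,\partial_{ab}U_j}{4(n+1)}=(n+1)\big\{\operatorname{tr}(M_jM_iJM_iJ^2M_jJ)-\operatorname{tr}(M_iJM_iJM_jJM_jJ)\big\}.$$

Substitute $J^2=I_n+\kappa J$, and apply (F2), along a subsequence, to the traceless matrices $J$ and $\sqrt nM_i$. The only term with a nonzero limit is $n\operatorname{tr}(M_jM_iJM_iM_jJ)\to q_{ij}^2$. All terms are bounded, so the convergence holds in $L^1$.

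Let $T=\sum t_iU_i$ and $\sigma^2=\sum t_it_jq_{ij}^2$. Integration by parts now gives $\mathrm E\{Tf(T)\}-\sigma^2\mathrm Ef'(T)\to0$ for every bounded $C^1$ function $f$ with bounded derivative. Stein's criterion yields $T\Rightarrow N(0,\sigma^2)$. When $\sigma=0$, take $f=\tanh$. $\square$

The next lemma is a two-sample counterpart of the likelihood expansion in [8], which assumes that $p/n$ converges. The comparison of the spherical and GOE priors also appears there.

**Lemma A.2.** *Let $f_\tau(u)=\min\{e^{\tau u-\tau^2/2},b\}$. For every $\delta>0$, every sufficiently large $b$ and large $n$,*

$$\big|\beta_\phi(\Sigma,\tau)-\mathrm E_{\Sigma,0}\{\phi\,f_\tau(U(M(X)))\}\big|\le\delta$$

*for all $\phi$, $\Sigma$ and $\tau\le\tau_0$.*

*Proof.* After whitening, we may take $\Sigma=I_p$. We may also suppose that $\tau$ converges, and we use the same letter for its limit. Write $J_a$ for the diagonal entries of $J$.

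*Change of prior.* If all $\|j_k\Delta\|$ and $\|j_k\Delta'\|$ are at most $1/2$, Pinsker's inequality gives

$$\|\mathrm P_\Delta-\mathrm P_{\Delta'}\|_{TV}\le C\sqrt n\,|\Delta-\Delta'|. \tag{A.9}$$

Let $G$ be GOE and $\Delta=\sqrt{2\tau/n}\,G$. Then $\sqrt p\,\Delta/|G|$ is uniform on the sphere (2.1), and $|G|-\sqrt p\to0$ in probability. By (F1) and (A.9), we may replace $\pi_\tau$ by the law of $\Delta$ given $\|G\|\le3$, at a cost of $o(1)$ in total variation. Let $\Lambda$ be the likelihood ratio of this mixture against the null law.

*Second moment.* The Gaussian integral for two covariance matrices gives

$$\mathrm E_0\Lambda^2=\mathrm E^*\prod_{a=1}^n\det(I_p-J_a^2\Delta\Delta')^{-1/2}=\mathrm E^*\exp\{\tau\operatorname{tr}(GG')+Q\},$$

$$Q=\sum_{k\ge2}\frac{\operatorname{tr}(J^{2k})}{2k}\Big(\frac{2\tau}n\Big)^k\operatorname{tr}\{(GG')^k\}.$$

Here $G,G'$ are independent, and $\mathrm E^*$ conditions on $\|G\|,\|G'\|\le3$. On this convex set, $Q$ is Lipschitz with constant $C\sqrt p/n$. By (F3), it is sub-Gaussian about its mean with variance parameter $O(n^{-2})$.

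We claim that $|\mathrm E^*\operatorname{tr}\{(GG')^k\}|\le C^k$. For $k\ge\log p$, the bound $p9^k$ suffices. For $k<\log p$, expand the unconditional mean by Wick's formula. It is a sum of powers $p^u$, $u\le1$, with nonnegative coefficients. The power $u=1$ needs a noncrossing pairing that matches equal letters. No such pairing exists, because every noncrossing pairing joins two neighbors.

The unconditional mean is thus nonnegative and nonincreasing in $p$. By (F1), its value in dimension $k$ is at most $k(\mathrm E\|G\|^k)^2\le C^k$. By Cauchy–Schwarz, the conditioning changes it by at most $pC^ke^{-cp}$. This proves the claim.

It follows that $\mathrm E^*Q=O(1/n)$, and that $e^Q\to1$ in every $L^u$, $u<\infty$. For fixed $t$,

$$\mathrm E\exp\{t\operatorname{tr}(GG')\}=(1-4t^2/p^2)^{-p(p+1)/4}\to e^{t^2}.$$

Hölder's inequality now gives $\mathrm E_0\Lambda^2\to e^{\tau^2}$.

*Limits of the statistic.* For the columns $x_a$ of $X$, put $\xi_a=x_ax_a^\top-I_p$ and

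$$U_*=\frac1{2np}\sum_{a\ne b}J_aJ_b\langle\xi_a,\xi_b\rangle .$$

Let $\bar u$ be the average of the $|x_a|^2$. Since $\operatorname{tr}J=0$,

$$n^2p\operatorname{tr}\{(JM(X))^2\}=2npU_*-\sum_aJ_a^2(2|x_a|^2-p)+\sum_aJ_a^2(|x_a|^2-\bar u)^2 .$$

Under the null law, the two sums are $np\{1+o_p(1)\}$ and $2np\{1+o_p(1)\}$. By (A.1) and Lemma A.1, $U_*=U(M(X))+o_p(1)\Rightarrow N(0,1)$.

Under $\mathrm P_\Delta$, write $\xi_a=J_a\Delta+C_a\xi_a^0C_a$, where $C_a=(I_p+J_a\Delta)^{1/2}$ and the $\xi_a^0$ have their null law. Recall that $\mathrm E\langle\xi_a^0,A\rangle^2=2|A|^2$ for symmetric $A$. Then $U_*$ splits into three parts:

- The constant part is $\{n^2-\operatorname{tr}(J^4)\}|\Delta|^2/(2np)$, which tends to $\tau$ in prior probability.
- The linear part has variance $O(n|\Delta|^2/p^2)=O(1/p)$.
- The quadratic part differs from the null version of $U_*$ by $(np)^{-1}\sum_{a<b}\langle\xi_a^0,\mathcal T_{ab}\xi_b^0\rangle$, where the linear maps $\mathcal T_{ab}$ have norm $O(n^{-1/2})$. The terms are uncorrelated with variances $O(p^2/n)$, so this difference has variance $O(1/n)$.

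Thus $U_*\Rightarrow N(\tau,1)$ under the mixture.

*Conclusion.* Expand the square and use these three limits. With $\xi\sim N(0,1)$,

$$\mathrm E_0\{\Lambda-f_\tau(U_*)\}^2\to\mathrm E\{e^{\tau\xi-\tau^2/2}-f_\tau(\xi)\}^2 .$$

The right side tends to zero as $b\to\infty$, uniformly in $\tau\le\tau_0$. $\square$

The following lemma says that a test can respond to only boundedly many directions of $\mathcal S_n$. Its greedy proof resembles that of the weak regularity lemma [7].

**Lemma A.3.** *Fix $\delta,b>0$ and an integer $d>b^2/\delta^2$. For large $n$, every measurable function $\psi$ from the orthogonal group to $[0,1]$ has a subspace $V\subset\mathcal S_n$, with $\dim V\le d$, such that*

$$\mathrm E\{\psi(O)f_\tau(U(O^\top MO))\}\le\Psi(\mathrm E\psi,\,\tau|\Pi_VM|^2)+2\delta$$

*for all $\tau\le\tau_0$ and all $M\in\mathcal F_n(2C_0)$ with $|M|=1$. If $\psi$ depends measurably on a parameter, then so does $V$.*

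*Proof.* Write $U_B=U(O^\top BO)$. For $|B|\le1$, define a function of $O$ by

$$g_\tau(B)=\int f_\tau\big(U_B+(1-|B|^4)^{1/2}u\big)\,d\Phi(u).$$

Start with $V_0=\{0\}$. Given $V_{j-1}$, look for an admissible pair $(M_j,\tau_j)$ such that

$$|\mathrm E\psi D_j|>\delta,\qquad D_j=g_{\tau_j}(M_j)-g_{\tau_j}(\bar M_j),\qquad\bar M_j=\Pi_{V_{j-1}}M_j .$$

If there is none, stop. Otherwise put $V_j=V_{j-1}+\mathbb RM_j$. By continuity, we may always choose the first such pair in a fixed countable dense set. This makes the construction measurable.

We first show by induction that, for each fixed $j$ and large $n$, the unit ball of $V_j$ lies in $\mathcal F_n(C_j')$, with $C_j'$ independent of $n$ and $\psi$. Given this for $j-1$, it suffices to bound $|M_j-\bar M_j|$ away from zero. If this distance tended to zero along a sequence, Lemma A.1 would give $U_{M_j}-U_{\bar M_j}\to0$ in probability. Then $\mathrm E|D_j|\to0$, which is a contradiction.

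For $B\in V_{j-1}$, we have $\langle M_j,B\rangle=\langle\bar M_j,B\rangle$. By Lemma A.1, $U_{M_j}-U_{\bar M_j}$ is asymptotically normal with variance $1-|\bar M_j|^4$. For $i<j$, it is also asymptotically independent of $(U_{\bar M_j},U_{M_i},U_{\bar M_i})$. The definition of $g_\tau$ then gives $\mathrm ED_iD_j\to0$.

If the construction ran for $d$ steps, suitable signs would give

$$d\delta\le\mathrm E\Big|\sum_{j\le d}\pm D_j\Big|\le\{db^2+o(1)\}^{1/2}.$$

This is impossible, so the construction stops earlier. Let $V$ be the final subspace.

For admissible $(M,\tau)$, put $\bar M=\Pi_VM$ and $q=|\bar M|^2$. The stopping rule gives $\mathrm E\psi f_\tau(U_M)\le\mathrm E\psi g_\tau(\bar M)+\delta$, and

$$g_\tau(\bar M)\le\min\{b,\exp(\tau U_{\bar M}-\tau^2q^2/2)\}.$$

Pass to a subsequence on which $q$, $\tau$ and the joint law of $(\psi,U_{\bar M})$ converge. The limit law of $U_{\bar M}$ is $N(0,q^2)$. By the Neyman–Pearson lemma, $\mathrm E\psi g_\tau(\bar M)\le\Psi(\mathrm E\psi,\tau q)+o(1)$. $\square$

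Independent repetitions would raise a success probability only by multiplying the sample size. The next lemma shows that rotated subsamples of a slightly larger sample suffice. It is a sharp threshold statement in the spirit of [6].

**Lemma A.4.** *For $\delta,h\in(0,1)$ there are $L$ and $m_*$ with the following property. Let $m\ge m_*$, and let $Y$ have $m^+=\lceil(1+h)m\rceil$ independent $N_p(0,\Sigma)$ columns, with $p$ and $\Sigma$ arbitrary. Let $H_1,\dots,H_L$ be independent uniform $m^+\times m$ matrices with orthonormal columns, independent of $Y$. If $0\le f\le1$ and $\mathrm Ef(YH_1)\ge\delta$, then*

$$\mathrm E\prod_{l=1}^L\{1-f(YH_l)\}\le\delta .$$

*Proof.* Take $\Sigma=I_p$, and put $\bar f(Y)=\mathrm E\{f(YH_1)\mid Y\}$. The expectation to be bounded is $\mathrm E(1-\bar f)^L$. It is therefore enough to find $\gamma=\gamma(\delta,h)>0$ with $\mathrm P(\bar f>\gamma)\ge1-\delta/2$.

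Fix a large integer $r\ge4/\delta$, and put $m_i=m+\lfloor i(m^+-m)/r\rfloor$. Let $Y_r=Y$ and $Y_{i-1}=Y_iH^{(i)}$, where the $H^{(i)}$ are independent uniform $m_i\times m_{i-1}$ matrices with orthonormal columns. Define

$$f_i=\mathrm E\{f(Y_0)\mid Y_i\},\qquad\gamma_i=\delta r^{-i}/2,\qquad A_i=\{f_i>\gamma_i\}.$$

Then $f_r=\bar f$ and $\mathrm P(A_0)\ge\delta/2$. For $i<j$, Markov's inequality given $Y_j$ shows that $\mathrm P(A_i\setminus A_j)\le\gamma_j/\gamma_i\le1/r$.

Suppose that $\mathrm P(A_r)<1-\delta/2$. Then every $\mathrm P(A_i)$ lies in $[\delta/4,1-\delta/4]$. Also

$$\sum_{i=1}^r\mathrm P(A_i\triangle A_{i-1})=\mathrm P(A_r)-\mathrm P(A_0)+2\sum_{i=1}^r\mathrm P(A_{i-1}\setminus A_i)\le3 .$$

Choose $i$ with $\mathrm P(A_i\triangle A_{i-1})\le3/r$. Put $F=1_{A_i}$, $N=m_i$, $\Pi=H^{(i)}H^{(i)\top}$ and $t=1-m_{i-1}/m_i$. For large $m$, $h/(3r)\le t\le2h/r$.

Given $H^{(i)}$, conditioning on $Y_{i-1}$ acts on the Hermite tensors of degree $l$ as $(I_p\otimes\Pi)^{\otimes l}$. Since $1_{A_{i-1}}$ is a function of $Y_{i-1}$,

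$$\frac3r\ge\mathrm E\{F-\mathrm E(F\mid Y_{i-1},H^{(i)})\}^2\ge\sum_{l\ge1}(1-\lambda_l)\mathrm EF_l^2,\qquad\lambda_l=\|\mathrm E\Pi^{\otimes l}\|. \tag{A.10}$$

The sequence $\lambda_l$ is nonincreasing, because $\Pi^{\otimes(l+1)}\preceq\Pi^{\otimes l}\otimes I_N$.

Let $k=\lfloor1/(2t)\rfloor$, and let $Q_u$ be $I_N-\Pi$ acting on factor $u$ of $(\mathbb R^N)^{\otimes k}$. These projections commute, so Bonferroni's inequality gives

$$\Pi^{\otimes k}\preceq I-\sum_uQ_u+\sum_{u<v}Q_uQ_v .$$

We have $\mathrm EQ_u=tI$. For $Q=I_N-\Pi$, rotation invariance gives

$$\mathrm EQ_{ab}Q_{cd}=\theta_1\delta_{ab}\delta_{cd}+\theta_2(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}),\qquad\theta_1,\theta_2\ge0,$$

with Kronecker symbols on the right. The equations $\operatorname{tr}Q=\operatorname{tr}(Q^2)=tN$ imply $\theta_1\le t^2$ and $\theta_2\le t/N$. Hence

$$\mathrm EQ_uQ_v\preceq(t^2+t/N)I+tP_{uv},$$

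where $P_{uv}$ projects factors $u,v$ onto $N^{-1/2}\sum_ae_a\otimes e_a$.

For distinct $u,v,w$, we have $\|P_{uv}P_{uw}\|=1/N$. Thus $\|\sum_{v\ne u}P_{uv}\|\le1+k/N$ for each $u$, and $\|\sum_{u<v}P_{uv}\|\le k(1+k/N)/2$. Since $kt\in[1/4,1/2]$, for large $m$ we obtain

$$\lambda_k\le1-\frac{kt}2+\frac{k^2t^2}2+O(k^2/N)\le\frac{11}{12}.$$

Now (A.10) and (F4) give $3/r\ge c\,\delta\sqrt{h/r}$ with a universal $c>0$. This is false if $r$ was chosen large enough. So $\gamma=\gamma_r$ has the required property. $\square$

The next lemma converts a possibly nonlinear predictor of $x^\top\Sigma^{-1}x'$ into a matrix estimator with no larger error. It rests on a Gaussian analogue of the Plancherel formula for the Radon transform in $\mathbb R^3$.

**Lemma A.5.** *Let $w$ consist of $N_p(0,\Sigma)$ observations and auxiliary random variables. Let $x,x'$ and the columns of two $p\times3$ matrices $A,A'$ be further independent $N_p(0,\Sigma)$ vectors. To every bounded measurable $g(x,x',w)$ one can attach a symmetric matrix $\mathcal Dg$, a function of $(A,A',w)$ only, such that*

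$$\mathrm E\,\ell\Big(\sum_{i=1}^kc_i\mathcal Dg_i,\Sigma\Big)\le\frac1p\,\mathrm E\Big\{\sum_{i=1}^kc_ig_i(x,x',w)-x^\top\Sigma^{-1}x'\Big\}^2$$

*for all $\Sigma$, all bounded measurable $g_1,\dots,g_k$ and all square integrable coefficients $c_i=c_i(w,\Sigma)$.*

*Proof.* Fix $w$. First let $g$ be smooth in $(x,x')$, with derivatives of polynomial growth. Let $\mathcal Dg$ be the symmetric part of

$$\mathcal D_0g=\iint(\nabla_x\nabla_{x'}^\top g)(Au,A'v)\,du\,dv,$$

where $du,dv$ are uniform probability measures on the unit sphere of $\mathbb R^3$. We show that

$$\mathrm E|\Sigma^{1/2}(\mathcal Dg)\Sigma^{1/2}|^2\le\mathrm Eg^2. \tag{A.11}$$

By a change of variables, take $\Sigma=I_p$. Let $g_{jl}$ be the Hermite component of degree $j$ in $x$ and $l$ in $x'$. Its mixed gradient has bidegree $(j-1,l-1)$ and mean squared norm $jl\,\mathrm Eg_{jl}^2$. The vectors $Au$ and $A\tilde u$ are standard Gaussian with correlation $u^\top\tilde u$. Mehler's formula gives

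$$\mathrm E|\mathcal D_0g|^2=\sum_{j,l\ge1}jl\,\mu_{j-1}\mu_{l-1}\,\mathrm Eg_{jl}^2,\qquad\mu_j=\iint(u^\top\tilde u)^j\,du\,d\tilde u .$$

In $\mathbb R^3$, the variable $u^\top\tilde u$ is uniform on $[-1,1]$. So $j\mu_{j-1}$ is one for odd $j$ and zero for even $j$. This proves (A.11).

Since $\mathcal D(x^\top\Sigma^{-1}x')=\Sigma^{-1}$, applying (A.11) to $\sum c_ig_i-x^\top\Sigma^{-1}x'$ proves the lemma for smooth $g_i$.

For bounded measurable $g$, convolve in $(x,x')$ with a fixed sequence of mollifiers. The resulting $g^{(t)}$ converge to $g$ boundedly and almost everywhere. By (A.11), $\mathcal Dg^{(t)}$ is Cauchy in $L^2$ under every $\Sigma$. The laws for different $\Sigma$ are mutually absolutely continuous, so they share one limit in probability. Call it $\mathcal Dg$. The inequality passes to the limit by Fatou's lemma on the left and dominated convergence on the right. $\square$

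**Lemma A.6.** *For every integer $k$ and $\delta>0$ there is $s$ with the following property. For all $p$ and $\Sigma$, and every linear space $\mathcal A$ of symmetric matrices with $\dim\mathcal A\le k$, the minimizer $\hat A$ of (2.2) over $\mathcal A$ satisfies*

$$\mathrm E\,\ell(\hat A,\Sigma)\le\min_{A\in\mathcal A}\ell(A,\Sigma)+\delta .$$

*Proof.* Choose a basis $(A_l)_{l\le k'}$ of $\mathcal A$ that is orthonormal for $\operatorname{tr}(A\Sigma A'\Sigma)$. The vectors $w_i=(x_i^\top A_lx_i')_l$ satisfy $\mathrm Ew_iw_i^\top=I$. Put

$$\hat Q=s^{-1}\sum_iw_iw_i^\top,\qquad\hat t=s^{-1}\sum_i(x_i^\top A_lx_i)_l .$$

The vector $t=\mathrm E\hat t$ contains the coordinates of the projection of $\Sigma^{-1}$ on $\mathcal A$, so $|t|^2\le p$. Also $\operatorname{Cov}(\hat t)=2I/s$. The excess loss is

$$p^{-1}|\hat Q^{-1}\hat t-t|^2\le p^{-1}\|\hat Q^{-1}\|^2|\hat t-\hat Qt|^2 .$$

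Equivalence of moments for Gaussian polynomials gives $\mathrm E|\hat t-\hat Qt|^4\le C_kp^2/s^2$. It remains to bound $\mathrm E\|\hat Q^{-1}\|^4$ by a constant depending only on $k$.

For a unit vector $\theta$, we can write $\theta^\top w_i=z^\top Bz'$, with $z,z'$ standard Gaussian and $|B|=1$. Conditioning on $z'$ and then using Jensen's inequality gives

$$\mathrm P(|\theta^\top w_i|\le u)\le\sqrt u\;\mathrm E|Bz'|^{-1/2}\le\sqrt u\;\mathrm E(\chi_1^2)^{-1/4}=C\sqrt u .$$

The trace of $(\sum_{i\le k'}w_iw_i^\top)^{-1}$ is the sum of the inverse squared distances of each $w_i$ from the span of the others. It therefore exceeds $u$ with probability at most $C_ku^{-1/4}$. Using twenty independent groups, $\|(\sum_{i\le20k}w_iw_i^\top)^{-1}\|$ exceeds $u$ with probability at most $C_ku^{-5}$. This norm thus has a bounded fourth moment.

The function $Q\mapsto\lambda_{\min}(Q)^{-4}$ is convex on positive definite matrices. Hence $\mathrm E\|\hat Q^{-1}\|^4\le C_k$ whenever $s$ is a multiple of $20k$. By Cauchy–Schwarz, the expected excess loss is at most $C_k/s$. $\square$
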